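# The Proximal Complexity of Non-stationary Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online ensembles for dynamic regret and adaptive regret run $O(\log T)$ base-learners with different step sizes. Zhao, Xie, Zhang and Zhou (2025) showed that these learners can share one projection per round. Their reduction relies on a projection being independent of the step size. We ask what happens for composite losses, where the projection becomes a proximal operator and does depend on the step size. The regularizers may change over time and need not be Lipschitz.

One proximal call per round suffices for optimal dynamic regret. For strongly adaptive regret, the answer depends on the oracle. If it also reports the value of the regularizer, two calls are necessary and sufficient, and a single call loses a factor $\Theta(T^{1/4})$. If it reports only the proximal point, deterministic algorithms need $\log_2\log_2\log_2T$ calls, up to an additive 4.

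The upper bounds come from a meta-algorithm that averages the step sizes of its base-learners together with their iterates. For ordinary constraints, it uses one projection, sharpens the small-loss bounds of Zhao et al., and gives gradient-variation bounds.

## 1. Introduction

Many online problems pair a data-dependent loss with a regularizer, such as an $\ell_1$ penalty, a nuclear norm or an entropy. In *online composite optimization* (Duchi et al., 2010), the learner submits $x_t\in\mathbb R^d$ at round $t\in[T]$, suffers $f_t(x_t)+r_t(x_t)$, and receives a subgradient $g_t\in\partial f_t(x_t)$. Both functions are convex. The loss $f_t$ is unknown when $x_t$ is chosen, while the regularizer $r_t$ can be accessed beforehand through
$$\operatorname{prox}_{\lambda r_t}(y)=\arg\min_x\Big\{r_t(x)+\frac{\|x-y\|^2}{2\lambda}\Big\}.$$
Proximal steps make the regret independent of the steepness of $r_t$, and they produce structured decisions such as sparse vectors. Standard online convex optimization is the case where $r_t$ is the indicator $\iota_{\mathcal X}$ of a feasible domain.

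### 1.1 Dynamic Regret and Adaptive Regret

For an interval $I=[a,b]\subseteq[T]$ and comparators $u_t\in\operatorname{dom}r_t$, define
$$\mathrm{Reg}_I=\sum_{t\in I}\big[(f_t+r_t)(x_t)-(f_t+r_t)(u_t)\big],\qquad P_I=\sum_{t=a+1}^b\|u_t-u_{t-1}\|,\qquad V_I=\sum_{t\in I}\|g_t\|^2 .$$
We use the subscript $T$ when $I=[T]$.

*Dynamic regret* (Zinkevich, 2003) is the case $I=[T]$. Its minimax rate is $\Theta(\sqrt{T(1+P_T)})$ (Zhang et al., 2018). *Adaptive regret* (Hazan and Seshadhri, 2009) concerns a fixed comparator on an arbitrary interval. An algorithm is *strongly adaptive* if this regret is always at most $\sqrt{|I|}\operatorname{polylog}T$ (Daniely et al., 2015). *Interval dynamic regret* (Zhang et al., 2020; Cutkosky, 2020) leaves both the interval and the comparators free.

### 1.2 Online Ensemble and Proximal Complexity Issue

The best step size depends on the unknown interval and path length. Algorithms for these measures therefore combine $O(\log T)$ base-learners. Zhao et al. (2025) introduced *projection complexity*, the number of projections per round, and reduced it to 1 for all three measures. Their base-learners work in a surrounding ball, and only the combined decision is projected.

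This works because $\operatorname{prox}_{\lambda\iota_{\mathcal X}}$ is the same map for every $\lambda$. For a general regularizer, base-learners with different step sizes need different maps. Linearizing $r_t$ avoids the difficulty, but it makes the regret depend on the Lipschitz constant of $r_t$, which may be infinite.

We define the *proximal complexity* of an algorithm as the largest number of proximal calls it makes in a round, and ask:

> What is the smallest proximal complexity that preserves the non-stationary regret guarantees?

A call may use any $y\in\mathbb R^d$ and $\lambda>0$. The *value-free oracle* returns $x=\operatorname{prox}_{\lambda r_t}(y)$. This models a regularizer given only implicitly, for example by a denoising routine. The *valued oracle* returns $r_t(x)$ as well.

### 1.3 Our Contributions and Techniques

Table 1 gives the answer. To our knowledge, the question has not been studied before.

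**Table 1.** Proximal calls per round. The upper bounds for adaptive regret also hold for interval dynamic regret. The second row uses one extra call before the first round.

| Measure | Regularizers | Oracle | Sufficient | Necessary |
|---|---|---|---|---|
| Dynamic | time-varying | either | 1 (Thm. 1) | – |
| Adaptive | fixed | either | 1 (Thms. 2, 3) | – |
| Adaptive | time-varying | valued | 2 (Thm. 2) | 2, even if randomized (Thm. 4) |
| Adaptive | time-varying | value-free | $\log_2\log_2\log_2T+4$ (Thm. 2) | $\log_2\log_2\log_2T-4$, if deterministic (Thm. 5) |

Dynamic regret and adaptive regret thus have the same projection complexity but different proximal complexities. The proofs rest on three ideas.

**Step-size averaging.** The regret of a proximal step is bounded by a function that is jointly linear in its center and its step size. The meta-algorithm can therefore average both and call the oracle once.

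**Safeguarding.** A small step can stop where the regularizer is still very large. This is harmless over the whole horizon, but it ruins the regret on short intervals. We repair such a step with one more call when values are available, and by bisection over doubly exponential step sizes otherwise.

**Hiding an offset.** For the value-free lower bound, we build a regularizer as the maximum of two convex functions and keep every answer away from their crossing. The learner then cannot determine their relative height.

### 1.4 Assumptions

**Assumption 1 (bounded gradient).** The subgradients of $f_t$ on $\operatorname{dom}r_t$ have norm at most $G$.

**Assumption 2 (bounded domain).** Each $r_t$ is proper, closed and convex. Its domain lies in a known Euclidean ball $\mathcal Y$ of diameter $D$.

No bound on the values or slopes of $r_t$ is assumed. In the upper bounds we normalize $G=D=1$. The general bounds follow by replacing $V_I$ with $V_I/G^2$ and $P_I$ with $P_I/D$, and multiplying by $GD$. Our $O(\cdot)$ hides no iterated logarithms.

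### 1.5 Paper Outline

Section 2 presents the reduction and treats dynamic regret. Section 3 treats adaptive and interval dynamic regret. Section 4 states the lower bounds, Section 5 gives two applications, and Section 6 concludes. All proofs are in the appendices.

## 2. The Reduction Mechanism and Dynamic Regret Minimization

### 2.1 A Brief Review of Dynamic Regret Minimization

Ader (Zhang et al., 2018) combines copies of gradient descent whose step sizes form a geometric grid. Zhao et al. (2025) run it with one projection, using the constraint reduction of Cutkosky and Orabona (2018) and Cutkosky (2020).

For composite losses, Zhao et al. (2018), Scroccaro et al. (2022) and Hou et al. (2023) study the dynamic regret of proximal methods. A single proximal-gradient learner reaches the minimax rate when tuned to the path length. Removing this knowledge with an Ader-type ensemble costs one call per base-learner.

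### 2.2 The Reduction Mechanism for Reducing Proximal Complexity

Given a center $y_t\in\mathcal Y$, a step size $\lambda_t\in(0,1]$ and a vector $\|g_t\|\le1$, put
$$\hat x_t=\operatorname{prox}_{\lambda_tr_t}(y_t),\qquad v_t=\frac{y_t-\hat x_t}{\lambda_t},\qquad h_t=g_t+v_t,\qquad H_t=\max\{\|h_t\|,\|g_t\|\}.\tag{1}$$
Our *surrogate loss* takes both a center and a step size as arguments:
$$\ell_t(y,\lambda)=\langle h_t,y\rangle-\frac\lambda2\big(\|h_t\|^2-\|g_t\|^2\big).\tag{2}$$

**Lemma 1.** We have $\lambda_tH_t\le2$, and for every $u\in\operatorname{dom}r_t$,
$$\langle g_t,\hat x_t-u\rangle+r_t(\hat x_t)-r_t(u)\le\langle h_t,\hat x_t-u\rangle\le\ell_t(y_t,\lambda_t)-\langle h_t,u\rangle .$$

The inequality is a form of the usual proximal-gradient estimate. We use the fact that $\ell_t$ is linear in the pair $(y,\lambda)$: each base-learner proposes a pair, and the meta-algorithm averages the pairs.

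The remaining difficulty is that $\|h_t\|$ can be as large as $1/\lambda_t$. For base-learners with $\eta_iH_t\le10$, the negative term in (2) pays for this. We call the others *saturated*. They skip the round and receive a positive increment to their score.

**Algorithm 1 (step-size averaging).** The algorithm has a *global* mode for dynamic regret and a *local* mode for adaptive regret. Base-learner $i\ge0$ has step size $\eta_i=2^{-i}$, an iterate $y_{t,i}\in\mathcal Y$ and a score $Z_{t,i}\ge0$. It starts from any point of $\mathcal Y$ with score 0. At round $t$:

1. Set $N_t=\lceil\log_4(1+V_{[1,t-1]})\rceil$ and use base-learners $0,\dots,N_t$.
2. Set $\varepsilon_{t,i}=\eta_{N_t}/512$ in global mode and $\varepsilon_{t,i}=\eta_i/512$ in local mode. Choose the probability vector
$$p_{t,i}\propto8^i\,\varepsilon_{t,i}\big(e^{\varepsilon_{t,i}Z_{t,i}}-1\big),$$
or any probability vector if all these numbers vanish.
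3. Set $(y_t,\lambda_t)=\sum_ip_{t,i}\,(y_{t,i},\eta_i)$ and call $\hat x_t=\operatorname{prox}_{\lambda_tr_t}(y_t)$.
4. In global mode, submit $x_t=\hat x_t$. In local mode, submit a safeguard $x_t$ of $\hat x_t$ (Section 3.2).
5. Receive $g_t\in\partial f_t(x_t)$ and form (1) and (2).
6. For each $i$ with $\eta_iH_t\le10$, set
$$y_{t+1,i}=\Pi_{\mathcal Y}\big[y_{t,i}-\tfrac{\eta_i}2h_t\big],\qquad q_{t,i}=\ell_t(y_t,\lambda_t)-\ell_t(y_{t,i},\eta_i)-50\varepsilon_{t,i}H_t^2 .$$
For each saturated $i$, keep $y_{t+1,i}=y_{t,i}$, and set $q_{t,i}=H_t$ in global mode or $q_{t,i}=3$ in local mode.
7. Set $Z_{t+1,i}=\max\{0,Z_{t,i}+q_{t,i}\}$.

The projection $\Pi_{\mathcal Y}$ is a rescaling. Apart from oracle calls, a round costs one gradient query and $O(d\log T)$ operations. The horizon need not be known.

Several parts of the meta-algorithm have precedents. Weights tilted by learning rates, with a second-order penalty, come from Gaillard et al. (2014) and van Erven and Koolen (2016). Scores that forget the past in place of restarts appear in Kapralov and Panigrahy (2011) and Daniely and Mansour (2019). Cancelling terms between the two layers follows the approach of Zhao et al. (2024).

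**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 in global mode makes one value-free call per round. For every comparator sequence,
$$\mathrm{Reg}_T=O\Big(\sqrt{(1+P_T)V_T}+1+P_T\Big)=O\Big(\sqrt{T(1+P_T)}\Big).$$

## 3. Adaptive and Interval Dynamic Regret Minimization

### 3.1 A Brief Review of Adaptive Regret Minimization

The usual construction restarts base-learners on geometric covering intervals and attains $O(\sqrt{|I|\log T})$ regret (Daniely et al., 2015; Jun et al., 2017). Zhang et al. (2019) make the covering problem-dependent. Zhao et al. (2025) implement this with one projection and extend it to interval dynamic regret.

The closest composite result we know is by Zhang et al. (2025). They obtain adaptive regret for a fixed regularizer with an ensemble whose base-learners take their own proximal steps.

### 3.2 Efficient Algorithms for Interval Dynamic Regret

On short intervals the learner must nearly minimize $r_t$ in every round. It must do so without giving up the guarantee of Lemma 1. We call $x$ a *safeguard* of $\hat x_t$ if
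$$\langle g,x-\hat x_t\rangle+r_t(x)-r_t(\hat x_t)\le\tfrac14\eta_{N_t}\|g\|^2\quad\text{for all }\|g\|\le1,\tag{S1}$$
$$r_t(x)\le\min r_t+2.\tag{S2}$$

**Lemma 2.** A safeguard can be found as follows.

1. If $r_t$ varies by at most 2 on its domain, $\hat x_t$ is its own safeguard.
2. With the valued oracle, one further call suffices. No further call is needed if the learner knows a point $x^\circ$ with $r_t(x^\circ)\le\min r_t+1$, together with its value.
3. With the value-free oracle, $1+\lceil\log_2(J+1)\rceil$ further calls suffice, where $J=\lceil\log_2(N_t+1)\rceil$.

In part 3, it is enough to find the right step size up to squaring. This leaves $O(\log\log T)$ candidates, which we bisect. Searching over the proximal parameter is familiar from Monteiro and Svaiter (2013).

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 in local mode satisfies, for every interval $I=[a,b]$ and every comparator sequence,
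$$\mathrm{Reg}_I=O\Big(\sqrt{(\Lambda_I+P_I)V_I}+\Lambda_I+P_I\Big),\qquad\Lambda_I=1+\ln\frac{1+V_{[1,b]}}{1+V_I}.\tag{3}$$
It also satisfies $\mathrm{Reg}_I=O\big(\sqrt{|I|\,(P_I+\ln(eT/|I|))}\big)$. Its proximal complexity is

- 1 for indicator regularizers, and for a fixed regularizer with the valued oracle after one initial call;
- 2 for arbitrary regularizers with the valued oracle;
- at most $\log_2\log_2\log_2T+4$ for arbitrary regularizers with the value-free oracle, when $T\ge16$.

Since $\Lambda_{[T]}=1$, the same run is also optimal for dynamic regret. Each decision is an output of the proximal operator, so it keeps whatever sparsity or low rank that operator produces.

For a fixed regularizer, values can be dropped at the price of logarithmic factors, because old subgradients remain valid.

**Theorem 3.** Suppose Assumptions 1 and 2 hold and $r_t=r$ for all $t$. After one initial call, one value-free call per round suffices for $\mathrm{Reg}_I\le\sqrt{|I|(1+P_I)}\operatorname{polylog}T$ on every interval.

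## 4. Lower Bounds

In this section $\mathcal Y$ is the unit ball and $G=1$. Both results allow arbitrary queries and unlimited computation. They hold even if $f_t$ and $r_t$ are fully revealed after round $t$.

**Theorem 4.** Let $d=1$ and $M\ge1$. Consider a possibly randomized algorithm making one valued call per round. Suppose that, on every fixed sequence, its expected regret on each single round is at most $M$. Then on some fixed sequence its expected static regret is at least $T/(256M)$.

Hence a one-call guarantee $C\sqrt{|I|}$ on all intervals requires $C=\Omega(T^{1/4})$. Proximal gradient descent with step size $T^{-1/4}$ attains this order.

**Theorem 5.** Let $T$ be sufficiently large, $1\le k\le\log_2\log_2\log_2T-4$ and $d\ge2k+1$. For every deterministic algorithm making $k$ value-free calls per round, there is a sequence on which

- the static regret is at least $T^{0.99}$, or
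- the regret on some single round is at least $2^{\sqrt{\log_2T}/2}$.

In particular, the algorithm is not strongly adaptive.

The proof uses a resisting oracle that introduces a new direction at each query (Nemirovski and Yudin, 1983; see Woodworth and Srebro, 2016, for proximal oracles). It also maintains a range of doubly exponential scales, and shows that a query can only halve this range, up to one lost index.

## 5. Applications

Here the $f_t$ are $L$-smooth on $\mathbb R^d$, and constants may depend on $L$.

### 5.1 Small-Loss Bounds

Let $F_I=\sum_{t\in I}(f_t+r_t)(u_t)$ and $\Gamma=\ln\big(e+\min_{u_1,\dots,u_T}\{F_T+P_T\}\big)$.

**Corollary 1.** If all $f_t$ and $r_t$ are non-negative, Algorithm 1 in local mode satisfies
$$\mathrm{Reg}_I=O\Big(\sqrt{(\Gamma+P_I)F_I}+\Gamma+P_I\Big).$$

For $r_t=\iota_{\mathcal X}$, this uses one projection, one gradient and no function values. It removes a factor $\sqrt{\log\min_u\{F_I+P_I\}}$ from Theorem 5 of Zhao et al. (2025). For the best fixed comparators, the leading term is at most $\sqrt{F_I\log F_T}$. The corresponding term is $\sqrt{F_I\log F_I\log F_T}$ in Zhang et al. (2019), Zhao et al. (2025) and Xie et al. (2026).

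### 5.2 Gradient-Variation Bounds

A gradient prediction is a linear time-varying regularizer, and its proximal step is one projection. Let
$$V_I^\nabla=\sum_{t=a+1}^b\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$

**Corollary 2.** On a fixed domain $\mathcal X$, one projection and one gradient per round suffice for
$$\mathrm{Reg}_I=O\Big(\sqrt{(\Lambda+P_I)V_I^\nabla}+\Lambda+P_I\Big),$$
where $\Lambda=\ln(eT)$ in general and $\Lambda=1$ for $I=[T]$.

Bounds of this type are due to Zhao et al. (2024) and Xie et al. (2026). The case $I=[T]$ is the one-projection version asked for in the conclusion of Zhao et al. (2025).

## 6. Conclusion

An online ensemble can share a proximal call by averaging its step sizes. One call is enough for dynamic regret. Strong adaptivity to changing regularizers takes exactly two valued calls. With value-free calls, deterministic algorithms need a triply logarithmic number.

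Theorem 5 covers deterministic algorithms in dimension at least $2k+1$. We do not know whether randomization allows a constant number of value-free calls, nor the exact complexity in fixed dimension.

## Appendix A. Omitted Details for the Reduction Mechanism

### A.1 Proof of Lemma 1

We drop the index $t$. Both $y$ and $\hat x$ lie in $\mathcal Y$, so $\lambda\|v\|\le1$ and hence $\lambda H\le2$. Optimality of the proximal point gives $v\in\partial r(\hat x)$, which is the first inequality. For the second,
$$\langle h,\hat x-u\rangle=\langle h,y-u\rangle-\lambda\langle h,v\rangle,\qquad2\langle h,v\rangle=\|h\|^2-\|g\|^2+\|v\|^2\ge\|h\|^2-\|g\|^2 .\qquad\square$$

### A.2 Proof of Lemma 2

Part 1 is immediate. For the other parts, write $x(\mu)=\operatorname{prox}_{\mu r}(\hat x)$ and $v(\mu)=(\hat x-x(\mu))/\mu\in\partial r(x(\mu))$. By definition,
$$r(x(\mu))\le r(u)+\frac{\|u-\hat x\|^2}{2\mu}\quad\text{for all }u.\tag{4}$$
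In particular, $r(x(1))\le\min r+\frac12$.

**Part 2.** If no $x^\circ$ is known, take $x^\circ=x(1)$. If $r(\hat x)\ge r(x^\circ)+1$, return $x^\circ$. It satisfies (S2), and it satisfies (S1) because $\langle g,x^\circ-\hat x\rangle\le1$. Otherwise return $\hat x$, which satisfies both conditions.

**Part 3.** Let $\mu_j=2^{1-2^j}$ for $0\le j\le J$. Then
$$\mu_0=1,\qquad\mu_{j-1}^2=2\mu_j,\qquad\mu_J\le\eta_{N_t}.$$
Call an index $0\le j<J$ *steep* if $\|v(\mu_j)\|\ge1$, and *flat* otherwise. Declare $J$ steep and $-1$ flat. Bisection finds a steep $j$ with $j-1$ flat in $\lceil\log_2(J+1)\rceil$ calls. Return $x=x(\mu_j)$, which takes at most one more call.

For (S1), the subgradient inequality gives
$$\langle g,x-\hat x\rangle+r(x)-r(\hat x)\le\mu_j\big(\|g\|\,\|v(\mu_j)\|-\|v(\mu_j)\|^2\big).$$
The right side is non-positive if $j<J$, and at most $\mu_J\|g\|^2/4$ if $j=J$.

For (S2), the case $j=0$ was shown above. If $j\ge1$, put $x'=x(\mu_{j-1})$. Flatness gives $r(x')\le\min r+1$ and $\|x'-\hat x\|\le\mu_{j-1}$. Then (4) with $u=x'$ yields
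$$r(x)\le\min r+1+\frac{\mu_{j-1}^2}{2\mu_j}=\min r+2.\qquad\square$$

## Appendix B. Omitted Details for the Upper Bounds

### B.1 Key Lemmas

The first lemma shows that the scores stay small.

**Lemma 3.** In both modes, $\varepsilon_{t,i}Z_{t+1,i}\le6(1+N_t-i)$ for all $t$ and all $i\le N_t$.

*Proof.* Let $\phi(z)=e^z-z-1$ and
$$\Phi_t=\sum_{i\le N_t}8^{i-N_t}\phi(\varepsilon_{t,i}Z_{t,i}),\qquad\Phi_t^+=\sum_{i\le N_t}8^{i-N_t}\phi(\varepsilon_{t,i}Z_{t+1,i}).$$
We have $\Phi_1=0$. Also $\Phi_{t+1}\le\Phi_t^+$, since the coefficients and rates do not increase and a new learner has score 0.

Fix $t$ and drop it from the notation. Put
$$\rho_i=\ell(y,\lambda)-\ell(y_i,\eta_i)=\langle h,y-y_i\rangle+\tfrac12(\eta_i-\lambda)\big(\|h\|^2-\|g\|^2\big),$$
and let $\xi_i=\varepsilon_iH$, $\Delta_i=\varepsilon_iq_i$ and $\sigma=\xi_N^2$. In both modes $\xi_N\le\xi_i\le2^{N-i}\xi_N$. Since $\eta_N\le\lambda$, Lemma 1 gives $\xi_N\le1/256$. We claim that
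$$|\Delta_i|\le\min\{1,7\xi_i\},\qquad\Delta_i+\Delta_i^2\le\varepsilon_i\rho_i-\sigma.\tag{5}$$

*Unsaturated learners.* Here $\max\{\eta_i,\lambda\}H\le10$, so $|\rho_i|\le6H$ and $\xi_i\le1/50$. Thus $\Delta_i=\varepsilon_i\rho_i-50\xi_i^2$ satisfies $|\Delta_i|\le7\xi_i\le1$. It follows that $\Delta_i+\Delta_i^2\le\varepsilon_i\rho_i-\xi_i^2$, which gives (5).

*Saturated learners.* Here $H=\|h\|>10$ and $(\eta_i-\lambda)H\ge8$. Hence $\rho_i\ge-H+4(0.99)H\ge2H$. In both modes $0\le\Delta_i\le\min\{\xi_i,\frac12\}$, and $\sigma\le\xi_i/2$. Therefore $\Delta_i+\Delta_i^2+\sigma\le2\xi_i\le\varepsilon_i\rho_i$, which again gives (5).

For $z\ge0$ and $|\Delta|\le1$, the facts $\phi\ge0=\phi(0)$ and $e^\Delta\le1+\Delta+\Delta^2$ imply
$$\phi(\max\{0,z+\Delta\})\le\phi(z+\Delta)\le\phi(z)+(e^z-1)(\Delta+\Delta^2)+\Delta^2 .$$
Apply this with $z_i=\varepsilon_iZ_i$ and use (5):
$$\Phi^+\le\Phi+\sum_i8^{i-N}(e^{z_i}-1)(\varepsilon_i\rho_i-\sigma)+49\sum_i8^{i-N}\xi_i^2 .$$
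The terms containing $\rho_i$ add up to a multiple of $\sum_ip_i\rho_i$, which is zero because $\ell$ is linear. Moreover, $e^z-1\ge\phi(z)$ and $\sum_i8^{i-N}\xi_i^2\le2\sigma$. Hence
$$\Phi^+\le(1-\sigma)\Phi+98\sigma,$$
and induction gives $\Phi_t^+\le98$. Since $\phi(z)\ge e^z/2-1$, we conclude that
$$\varepsilon_{t,i}Z_{t+1,i}\le\ln\big(198\cdot8^{N_t-i}\big)\le6(1+N_t-i).\qquad\square$$

The second lemma bounds the regret through the score of any base-learner.

**Lemma 4.** In both modes, for $I=[a,b]$ and $i\le N_a$,
$$\mathrm{Reg}_I\le Z_{b+1,i}+\frac{1+2P_I}{\eta_i}+\eta_iV_I .$$

*Proof.* The regret at round $t$ is at most $R_t=\langle g_t,x_t-u_t\rangle+r_t(x_t)-r_t(u_t)$. Put $d_t=\|y_{t,i}-u_t\|^2-\|y_{t+1,i}-u_t\|^2$. We show that
$$R_t\le q_{t,i}+\frac{d_t}{\eta_i}+\eta_i\|g_t\|^2.\tag{6}$$

If $i$ is saturated, then $d_t=0$. In global mode $R_t\le H_t$ by Lemma 1, and in local mode $R_t\le3$ by (S2). So (6) holds.

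Otherwise, Lemma 1 and (S1) give
$$R_t\le q_{t,i}+50\varepsilon_{t,i}H_t^2+\langle h_t,y_{t,i}-u_t\rangle-\frac{\eta_i}2\|h_t\|^2+\frac{3\eta_i}4\|g_t\|^2 .$$
Non-expansiveness of $\Pi_{\mathcal Y}$ gives $\langle h_t,y_{t,i}-u_t\rangle\le d_t/\eta_i+\eta_i\|h_t\|^2/4$. Also $50\varepsilon_{t,i}H_t^2\le\eta_i(\|h_t\|^2+\|g_t\|^2)/10$. The total coefficient of $\|h_t\|^2$ is negative, and (6) follows.

Now sum (6) over $I$. Step 7 gives $\sum_{t\in I}q_{t,i}\le Z_{b+1,i}$. Since $\mathcal Y$ has diameter 1, we have $\sum_{t\in I}d_t\le1+2P_I$. $\square$

### B.2 Proof of Theorems 1 and 2

Fix $I=[a,b]$, let $N=N_b$, and take any $0\le i\le N$.

**Splitting the interval.** For each $n<i$, the rounds of $I$ with $N_t=n$ form an interval $I_n$ with $V_{I_n}\le4^n$. Lemmas 3 and 4 for learner $n$ bound the regret on $I_n$ by $O((1+P_I)2^n)$. On the remaining rounds we use learner $i$. Summing gives
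$$\mathrm{Reg}_I=O\Big(\frac{1+N-i}{\varepsilon_{b,i}}+(1+P_I)2^i+2^{-i}V_I\Big).\tag{7}$$

**Choosing the learner.** Put $B=\Lambda_I+P_I\ge1$ and $i=\lfloor\log_4\max\{1,V_I/B\}\rfloor$. We have
$$V_I\le4^N\le4(1+V_{[1,b]}),\qquad4^i\ge\frac{1+V_I}{8B}.$$
Thus $i\le N$ and $1+N-i=O(\Lambda_I+\ln B)$. Furthermore, $2^i\le1+\sqrt{V_I/B}$ and $2^{-i}V_I\le2\sqrt{BV_I}$. The last two terms of (7) are therefore $O(\sqrt{BV_I}+B)$.

**Global mode.** Take $I=[T]$, so that $\Lambda_I=1$. The first term of (7) is
$$O\big((1+\ln B)2^N\big)=O\big(\sqrt{B(1+V_T)}\big).$$
Together with $V_T,P_T\le T$, this proves Theorem 1.

**Local mode.** The first term of (7) is $O(B2^i)=O(\sqrt{BV_I}+B)$, which proves (3).

For the worst-case bound, let $\tau=|I|$ and $\Lambda_0=\ln(eT/\tau)$. If $\Lambda_0>\tau$, the bound $\mathrm{Reg}_I\le3\tau$ from (S2) suffices. Otherwise, use $V_I\le\tau$ and
$$\Lambda_I\le\Lambda_0+\ln\frac{1+\tau}{1+V_I}.$$
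These give $\Lambda_IV_I=O(\tau\Lambda_0)$ and $\Lambda_I=O(\sqrt{\tau\Lambda_0})$. Since $P_I\le\sqrt{\tau P_I}$, the claim follows from (3).

**Counting calls.** The first two counts follow from Lemma 2. For a fixed regularizer, the point $x^\circ$ is computed once. For $T\ge16$ we have $N_t+1\le\log_2T$, so $J+1\le2\log_2\log_2T$. The value-free count is then
$$2+\lceil\log_2(J+1)\rceil\le\log_2\log_2\log_2T+4.\qquad\square$$

### B.3 Proof of Theorem 3

We use the following known guarantee for movement costs (Zhang et al., 2022; Jacobsen et al., 2026). There is a deterministic algorithm on $\mathcal Y$ such that, for all vectors $\|h_t\|\le4$, intervals $I=[a,b]$ and comparators,
$$\sum_{t\in I}\langle h_t,y_t-u_t\rangle+3\sum_{t=a+1}^b\|y_t-y_{t-1}\|\le\sqrt{|I|(1+P_I)}\operatorname{polylog}T.\tag{8}$$

For $v\in\partial r(x)$, define $E_{x,v}(y)=\|x-y\|+\langle v,x-y\rangle$. For all $\|g\|\le1$,
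$$\langle g,x-u\rangle+r(x)-r(u)\le\langle g+v,y-u\rangle+E_{x,v}(y).\tag{9}$$
We store one pair $(\bar x,\bar v)$ with $\bar v\in\partial r(\bar x)$ and $\|\bar v\|\le2$. An initial call with $\lambda=1$ at a point of $\mathcal Y$ supplies it.

At round $t$, take $y_t$ from the algorithm in (8) and let $e_t=\max\{0,E_{\bar x,\bar v}(y_t)\}$. If $e_t=0$, submit $\bar x$ and set $h_t=g_t+\bar v$. Otherwise call $x=\operatorname{prox}_{2e_tr}(y_t)$ and put $v=(y_t-x)/(2e_t)$. Then
$$E_{x,v}(y_t)=2e_t\big(\|v\|-\|v\|^2\big)\le e_t/2 .$$

- If $\|v\|\le2$, submit $x$, set $h_t=g_t+v$, and store $(x,v)$.
- If $\|v\|>2$, let $\alpha=1/\|v\|$. Submit $(1-\alpha)\bar x+\alpha x$, set $h_t=g_t+(1-\alpha)\bar v+\alpha v$, and keep the stored pair. Averaging (9) over the two pairs leaves an error of at most $e_t+2e_t(1-\|v\|)\le0$. This damping resembles that of Carmon et al. (2022).

Let $e_t'$ be the value of $\max\{0,E_{\bar x,\bar v}(y_t)\}$ after the round. In every case $\|h_t\|\le4$, and the regret at round $t$ is at most $\langle h_t,y_t-u_t\rangle+e_t-e_t'$. Finally, $e_t\le3$ and $e_{t+1}\le e_t'+3\|y_{t+1}-y_t\|$. Summing over $I$ and applying (8) proves the theorem. $\square$

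## Appendix C. Omitted Details for the Lower Bounds

### C.1 Proof of Theorem 4

Let $\epsilon=1/(256M)$, and fix the functions of rounds $1,\dots,t-1$. It suffices to find $(f_t,r_t)$ for which the expected regret against $0$ at round $t$ is at least $\epsilon$.

The law of the query $(y,\lambda)$ does not depend on this choice. For the regularizer $r^w(x)=wx$ on $[-1,1]$, the answer is $x(w)=\Pi_{[-1,1]}[y-\lambda w]$.

**The learner must submit $x(w)$ almost surely.** Otherwise there is a rational $q$ such that, with positive probability, $x(w)<q<x_t$ or the mirror image holds. Consider the first case, take $f_t=0$, and add $K\max\{0,x-q\}$ to $r^w$. On this event the answer and its value are unchanged, so the learner submits the same point. The regret against the best point is non-negative, and its expectation tends to infinity with $K$. This contradicts the bound $M$.

**One of two instances forces regret $\epsilon$.** Take $f_t(x)=|x|$ and $w=\pm\frac12$. The regret against $0$ is at least $|x(w)|/2$. Suppose its expectation is below $\epsilon$ for both signs. By Markov's inequality, with probability at least $\frac12$,
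$$|x(\tfrac12)|+|x(-\tfrac12)|\le8\epsilon .$$
On this event neither answer is clipped, so the left side equals $\max\{2|y|,\lambda\}$.

Now take $f_t=0$ and $w=1/(32\epsilon)$. On the same event $x(w)\ge-4\epsilon-\frac14\ge-\frac12$. The regret against $-1$ is $w(x(w)+1)\ge0$, and its expectation is at least $w/4=2M$. This is a contradiction. $\square$

For the matching upper bound, keep $\lambda$ fixed, submit $\hat x_t$, and set $y_{t+1}=\Pi_{\mathcal Y}[y_t-\lambda h_t]$. Lemma 1 telescopes to $O(1/\lambda+\lambda|I|)$ against a fixed comparator. For $\lambda=T^{-1/4}$ this is $O(T^{1/4}\sqrt{|I|})$.

### C.2 Key Lemma for Theorem 5

The notation in this subsection is local. The lemma concerns a single round.

**Lemma 5.** Let $k\ge1$, $n=k+1$, $d\ge2k+1$ and $0<\beta\le8^{-k}$. Put $\theta_i=\beta^{12^i}$. For every deterministic rule that makes $k$ value-free calls and then submits a point, there is an admissible pair $(f,r)$ for which

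1. the regret against $0$ is at least $\theta_{2^{k+1}-2}/(6\sqrt n)$, or
2. the regret against some point is at least $\big(\frac1{12\cdot8^k\beta}-1\big)/\sqrt n$.

*Proof.* We construct $f$ and $r$ without normalization and divide both by $3\cdot8^k\sqrt n$ at the end. This only rescales the step sizes in the queries.

**Coordinates.** Fix a unit vector $e_0$. When the $j$-th query arrives, choose a unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to the centers of queries $1,\dots,j$. This is possible since $d\ge2k+1$.

The regularizer will have domain $Q=\operatorname{conv}\{0,e_0,\dots,e_k\}$, so only the coordinates $x_i=\langle x,e_i\rangle$ matter. The center of query $j$ has zero coordinates $j,\dots,k$. Write $W_j(x)=x_0+\dots+x_j$ and $W=W_k$.

For a continuous convex $F$ and a query $(y,\lambda)$, let $\pi(F)$ be the minimizer of $F(x)+\|x-y\|^2/(2\lambda)$ over $Q$. We use three facts.

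- **(P1)** Adding a constant to $F$ does not change $\pi(F)$. Neither does increasing $F$ while keeping its value at $\pi(F)$.
- **(P2)** If $x=\pi(\max\{F,F'\})$ and $F(x)>F'(x)$, then $x=\pi(F)$. Indeed, a local minimizer of a convex function is global.
- **(P3)** If $|F|,|F'|\le C$ on $Q$, then $\|\pi(F)-\pi(F')\|^2\le4\lambda C$. This follows by adding the two strong convexity inequalities.

**Invariant.** After $j$ queries we hold two convex piecewise-linear functions $L,U$ of $x_0,\dots,x_j$, and integers
$$0\le a\le b\le2^{k+1}-2,\qquad b-a=2^{k-j+1}-2 .$$
Each answer so far has zero coordinates beyond $j$ and is labelled *near* or *far*. The point $e_0$ is also labelled far. With $s=8^j$ and $\theta=\theta_a$, the following hold.

- **(A)** On $Q$, we have $-s(\theta+W_j)\le U\le sW_j-\theta/s$ and $L\le sW_j$.
- **(N)** Each near answer equals $\pi(L)$ for its query. At near points, $L-U\ge(\theta+W)/s$ and $L\ge-\theta_b-sW$.
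- **(F)** Each far answer equals $\pi(U)$ for its query. At far points, $U-L\ge1/\theta_b$ and $W\ge\theta$.

For $j=0$, take $a=0$, $b=2^{k+1}-2$, and the constants $U=-\beta$ and $L=-\beta-1/\theta_b$.

**A tentative answer.** Let $j<k$ and let $(y,\lambda)$ be the next query. Put $m=(a+b)/2$, so that $a\le m-1$ and $m\le b-1$. We will repeatedly use $8s\theta_i\le1$, which holds for all $i$. Define
$$\omega=\theta_m+W_{j+1},\qquad\mu=\theta_{b-1}^3,\qquad\bar U=\max\{U,-3s\omega\},\qquad R=(1-\mu)\bar U+\mu L+\frac{\omega}{2s}.$$
The convex function $R$ covers the crossing of $L$ and $\bar U$. Since $\mu\le\frac14$ and $\omega\le2$, the invariant has three consequences.

(i) On $Q$, we have $-3s\omega\le\bar U\le sW_{j+1}-\theta_m/s$. Hence $R\le2sW_{j+1}-\theta_m/(4s)$.

(ii) At old near points, $L+3s\omega\ge2s\omega$, so $L-\bar U\ge\omega/s$. Hence
$$L-R=(1-\mu)(L-\bar U)-\frac\omega{2s}\ge\frac{\omega}{4s}.$$

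(iii) At old far points, $U\ge-2sW$, so $\bar U=U$. Hence
$$U-R\ge\frac\mu{\theta_b}-1=\theta_{b-1}^{-9}-1\ge\frac1{\theta_{m-1}}+1 .$$

Let $x=\pi(\max\{L,\bar U,R\})$. Its coordinates beyond $j+1$ vanish, because the function ignores them and those of $y$ are zero. In each case below we define a new state $(L^+,U^+,a^+,b^+)$ and verify the invariant with $8s$ in place of $s$. The difference $b^+-a^+$ is always $(b-a)/2-1$, as required.

**Case 1: $R(x)-\bar U(x)\ge\omega(x)/(4s)$.** Answer $x$ and label it near. Set
$$L^+=\max\{L,R\},\qquad U^+=U-\theta,\qquad(a^+,b^+)=(a,m-1).$$
Property (A) follows from (i). The old points satisfy (N) and (F) by (ii), (iii) and (P1). For the new point, (P2) gives $x=\pi(L^+)$. Moreover,
$$L^+(x)-U^+(x)\ge\frac{\omega(x)}{4s}+\theta\ge\frac{\theta+W(x)}{8s},\qquad L^+(x)\ge-3s\omega(x)\ge-\theta_{m-1}-8sW(x).$$

Outside Case 1, the identity $R-\bar U=\mu(L-\bar U)+\omega/(2s)$ gives
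$$\bar U(x)-L(x)>\frac{\theta_m}{4s\mu}\ge\frac1{\theta_{b-1}}.\tag{10}$$

**Case 2: Case 1 fails and $W(x)\ge\theta_m$.** Answer $x$ and label it far. Set
$$L^+=L,\qquad U^+=\max\{\bar U,R\},\qquad(a^+,b^+)=(m,b-1).$$
Again (i) gives (A), and (ii), (iii) and (P1) handle the old points. The new point satisfies (F) by (10) and (P2).

**Case 3: Case 1 fails and $W(x)<\theta_m$.** We first show that $\lambda<\theta_m$. Since $\theta_m\le\theta^{12}$,
$$U(x)\le s\theta_m-\theta/s<-6s\theta_m<-3s\omega(x).$$
Together with (10), this shows that near $x$ the function $\max\{L,\bar U,R\}$ equals
$$\max\Big\{-3s\omega,\ -3(1-\mu)s\omega+\mu L+\frac\omega{2s}\Big\}.$$
Its slope in coordinate $j+1$ is at most $-1$, because $L$ ignores that coordinate. Increasing this coordinate is feasible since $W(x)<1$, and the corresponding coordinate of $y$ is zero. Optimality of $x$ forces $x_{j+1}/\lambda\ge1$. Thus $\lambda\le W(x)<\theta_m$.

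We now discard $x$. Put $\gamma=\theta_{m-1}\le\theta$, so that $\theta_m=\gamma^{12}$, and set
$$L^+=\max\{L,\,-\theta_b-\gamma^{-3}W_{j+1}\},\qquad U^+=U,\qquad(a^+,b^+)=(a,m-1).$$
Answer $x'=\pi(\max\{L^+,U\})$ and label it near. As before, its coordinates beyond $j+1$ vanish.

Property (A) is clear. At old near points $L^+=L$, by (N) and $\gamma^{-3}\ge s$, so (P1) applies. At old far points,
$$U-L^+\ge\min\{1/\theta_b,\ \gamma^{-2}-2s\}\ge1/\gamma .$$

It remains to check the new point. The functions defining $x$ and $x'$ take values in $[-2s,2s]$ on $Q$. By (P3), $\|x-x'\|^2\le8s\gamma^{12}$. Since $8ns\le16^k$ and $\gamma\le8^{-k}$,
$$W(x')\le\gamma^{12}+\sqrt{8ns}\,\gamma^6\le\gamma^5 .$$
Hence $L^+(x')\ge-2\gamma^2\ge-\gamma$ and $U(x')\le\gamma^2-\theta/s$. Consequently
$$L^+(x')-U(x')\ge\frac\theta s-3\gamma^2\ge\frac{\theta}{2s}\ge\frac{\theta+W(x')}{8s}.$$
By (P2), $x'=\pi(L^+)$. This completes the induction.

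**The decision.** After $k$ queries, $a=b$, $s=8^k$ and $\theta_{2^{k+1}-2}\le\theta\le\beta$. Let $z$ be the submitted point. Consider two regularizers with domain $Q$:
$$r^{(1)}=\max\{L,U\},\qquad r^{(2)}=\max\Big\{L+\frac1\beta,\ U,\ \frac{1-W/\theta}\beta-2s\Big\}.$$
By the invariant and $U\ge-2s$, the first entry of each maximum attains it at near points, and $U$ attains it at far points. By (P1), both regularizers produce all the answers given. The learner therefore submits $z$ under either one.

- If $z\notin Q$, its loss is infinite and the second conclusion holds.
- If $z\in Q$ and $W(z)\ge3\theta/4$, take $r^{(1)}$ and $f=3sW$. The loss of $z$ is at least $s(2W(z)-\theta)\ge s\theta/2$, while the loss of $0$ is at most $0$.
- If $z\in Q$ and $W(z)<3\theta/4$, take $r^{(2)}$ and $f=0$. The loss of $z$ is at least $1/(4\beta)-2s$, while the loss of $e_0$ is $U(e_0)\le s$.

Dividing by $3s\sqrt n$ makes $f$ 1-Lipschitz and gives the stated bounds. $\square$

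### C.3 Proof of Theorem 5

Take $\beta=2^{-\sqrt{\log_2T}}$. The bound on $k$ gives $8^k\le(\log_2\log_2T)^3$, so $\beta\le8^{-k}$ for large $T$. It also gives
$$12^{2^{k+1}}\le16^{(\log_2\log_2T)/8}=\sqrt{\log_2T},\qquad\text{hence}\qquad\theta_{2^{k+1}-2}\ge T^{-1/144}.$$

Apply Lemma 5 at each round to the algorithm's rule given the past. If the second conclusion ever holds, that round has regret at least $2^{\sqrt{\log_2T}/2}$ for large $T$. Otherwise the total regret against $0$ is at least $T^{143/144}/(6\sqrt{k+1})$, which exceeds $T^{0.99}$ for large $T$. $\square$

## Appendix D. Omitted Details for the Applications

### D.1 Proof of Corollary 1

A non-negative $L$-smooth function on $\mathbb R^d$ satisfies $\|\nabla f\|^2\le2Lf$; this is the self-bounding property used by Srebro et al. (2010). Since $r_t\ge0$, it gives $V_I\le2L(F_I+\mathrm{Reg}_I)$. Substituting into (3) and solving the quadratic inequality yields
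$$\mathrm{Reg}_I=O\Big(\sqrt{(\Lambda_I+P_I)F_I}+\Lambda_I+P_I\Big).$$
For $I=[T]$ we have $\Lambda_I=1$, so $V_T=O(1+F_T+P_T)$ for every comparator sequence. Therefore $\Lambda_I\le1+\ln(1+V_T)=O(\Gamma)$ on every interval. $\square$

### D.2 Proof of Corollary 2

Rescale so that $\|\nabla f_t\|\le\frac12$ on $\mathcal X$. Let $m_1=0$ and $m_t=\nabla f_{t-1}(x_{t-1})$. Run the local mode with
$$r_t=\iota_{\mathcal X}+\langle m_t,\cdot\rangle,\qquad g_t=\nabla f_t(x_t)-m_t .$$
The proximal call is $\Pi_{\mathcal X}[y_t-\lambda_tm_t]$, and part 1 of Lemma 2 applies. With $B=\Lambda+P_I$, Theorem 2 for the linear losses $\langle g_t,\cdot\rangle$ gives
$$\sum_{t\in I}\langle\nabla f_t(x_t),x_t-u_t\rangle=O\big(\sqrt{BV_I}+B\big).$$

We finish with the Bregman divergence argument of Yan et al. (2024) and Xie et al. (2026). Let
$$\delta_t=f_t(u_t)-f_t(x_t)-\langle\nabla f_t(x_t),u_t-x_t\rangle,\qquad S=\sum_{t\in I}\delta_t .$$
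Convexity and smoothness give $\|\nabla f_t(x_t)-\nabla f_t(u_t)\|^2\le2L\delta_t$. For $t>a$, insert $\nabla f_t(u_t)$, $\nabla f_t(u_{t-1})$ and $\nabla f_{t-1}(u_{t-1})$ between the two terms of $g_t$. Since $\|u_t-u_{t-1}\|\le1$, this yields $V_I=O(1+V_I^\nabla+P_I+S)$. Hence
$$\mathrm{Reg}_I\le O\Big(\sqrt{BV_I^\nabla}+B+\sqrt{BS}\Big)-S=O\Big(\sqrt{BV_I^\nabla}+B\Big).\qquad\square$$
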